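# Inertial proximal alternating minimization with infinite memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proximal alternating minimization for $L(x,y)=f(x)+R(x,y)+g(y)$, where $f,g$ are proper and lower semicontinuous, $\nabla R$ is locally Lipschitz, and $L$ is bounded below. The inertial term involves all earlier steps, weighted by a fixed kernel $a_0=1,a_1,a_2,\dots$. Suppose that the kernel is positive, log-convex and not summable, and that $\limsup ka_k/(a_0+\dots+a_{k-1})<1$. We prove that if $L$ is semialgebraic, then every bounded sequence converges to a critical point, which satisfies a first-order condition for being nearest to the starting point. For each such kernel, the Kurdyka–Łojasiewicz property alone does not imply convergence. For kernels of arbitrary sign with a summable monotone envelope, that property gives bounded sequences finite length whenever $1+2\sum_{j\ge1}a_j\cos j\xi$ is everywhere positive, while a negative value produces a cycle on a semialgebraic problem. In particular, bounded sequences of the fractional method of order $\alpha>0$ converge on all semialgebraic problems if and only if $\alpha\le1$.

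**Keywords:** nonconvex nonsmooth optimization; proximal alternating minimization; inertia; long memory; Kurdyka–Łojasiewicz inequality

## 1 Introduction

Many models in imaging and statistics lead to the nonconvex nonsmooth problem

$$\min_{(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}} L(x,y)=f(x)+R(x,y)+g(y). \tag{1}$$

Attouch, Bolte, Redont and Soubeyran [2] proved that bounded sequences of proximal alternating minimization converge under the Kurdyka–Łojasiewicz (KL) property. Zhang and He [1] added inertia in the spirit of [4]. With constant parameters, their first block is updated by

$$x_{k+1}\in\operatorname*{argmin}_x\Big\{L(x,y_k)+\frac1{2\lambda}\|x-x_k\|^2+\frac{a_1}{\lambda}\langle x,x_k-x_{k-1}\rangle\Big\}, \tag{2}$$

with $0\le a_1<1/2$. The sign in (2) is opposite to that of the usual momentum. The proximal center is the average $(1-a_1)x_k+a_1x_{k-1}$, so the added term is a memory of length one. We ask how much of its past such a method can remember and still converge.

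Existing nonconvex inertial schemes [1, 5–8] use a fixed finite number of earlier iterates, and their analysis rests on a descent inequality for that finite window. Averages over the whole orbit have been studied for quasi-nonexpansive operators [9]. In continuous time, Vergara and Zacher [10] obtained Łojasiewicz convergence for smooth energies and kernels such as the exponentially tempered fractional kernel. For the untempered kernel, which is not integrable, there are existence results [11, 13], a decreasing modified energy [12], and an example in which the energy itself is not monotone [14]. Convergence to a steady state is assumed in [12, Proposition 3.1].

Given $z_0=(x_0,y_0)$ and a real kernel $(a_j)_{j\ge0}$ with $a_0=1$, we consider, for $k\ge1$,

$$x_k\in\operatorname*{argmin}_x\Big\{f(x)+R(x,y_{k-1})+\tfrac12\|x-x_{k-1}\|^2+\sum_{j=1}^{k-1}a_j\langle x,x_{k-j}-x_{k-j-1}\rangle\Big\}, \tag{3}$$

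$$y_k\in\operatorname*{argmin}_y\Big\{g(y)+R(x_k,y)+\tfrac12\|y-y_{k-1}\|^2+\sum_{j=1}^{k-1}a_j\langle y,y_{k-j}-y_{k-j-1}\rangle\Big\}. \tag{4}$$

Arbitrary constant step sizes in the two blocks reduce to this form by rescaling $x$ and $y$. We always assume the following.

- (H1) $f$ and $g$ are proper and lower semicontinuous.
- (H2) $R$ is $C^1$, and $\nabla R$ is Lipschitz on bounded sets.
- (H3) $\inf L>-\infty$.

The subproblems are then solvable whenever $y_0\in\operatorname{dom}g$. Put $A_k=a_0+\dots+a_{k-1}$. We treat two classes of kernels.

- (H4) *Short memory:* $\sum_j\hat a_j<\infty$, where $\hat a_j=\sup_{i\ge j}|a_i|$.
- (H5) *Long memory:* $a_j>0$ and $a_j^2\le a_{j-1}a_{j+1}$ for $j\ge1$, $\ \sum_ja_j=\infty$, and $\limsup_k ka_k/A_k<1$.

Under (H4) we write

$$P(\xi)=1+2\sum_{j\ge1}a_j\cos j\xi .$$

Assumption (H5) prescribes no asymptotic form. It holds for every positive, nonsummable, log-convex kernel with $a_j=O(1/j)$ or with $\limsup a_{2j}/a_j<1$, and it allows plateaus alternating with exponential drops. The Grünwald–Letnikov kernel of order $\alpha>0$ is

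$$a_j=\prod_{i=1}^j(1-\alpha/i). \tag{5}$$

It satisfies (H5) for $\alpha<1$, since $ka_k/A_k=1-\alpha$.

Our main result, Theorem 3.1, says that under (H5) every bounded sequence converges when $L$ is semialgebraic. It also shows that the limit remembers the starting point. To our knowledge, no earlier theorem gives convergence of the iterates for a nonconvex nonsmooth proximal method with nonsummable inertia. Theorem 3.2 gives finite length for bounded sequences under (H4), $\min P>0$ and the KL property. Theorem 3.3 shows that the KL property is insufficient for every kernel in (H5), and that cycles occur under (H4) when $\min P<0$.

Our key function $H$ is a history energy of the type used in [12]. Under (H5) its decrease is too weak to control the iterates. We therefore divide it by $a_k$, which brings out the squared distance to $z_0$ as a second objective. Log-convexity makes the quotient almost decreasing, and a second Łojasiewicz inequality completes the proof. Dividing an energy by a vanishing scale is an idea familiar from [15].

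Section 2 collects the tools. Section 3 contains the convergence proofs and the counterexamples, and Section 4 concludes.

## 2 Preliminaries

Let $n=n_1+n_2$. We write $\partial L$ for the limiting subdifferential [17] and call $z$ critical if $0\in\partial L(z)$. For (1),

$$\partial L(x,y)=\big(\partial f(x)+\nabla_xR(x,y)\big)\times\big(\partial g(y)+\nabla_yR(x,y)\big).$$

If $z_k\to z$, $L(z_k)\to L(z)$ and $\partial L(z_k)\ni p_k\to p$, then $p\in\partial L(z)$.

**Definition 2.1** ([2, 3]) $L$ is a *KL function* if each $\bar z\in\operatorname{dom}\partial L$ admits a neighborhood $U$, a number $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$, $\varphi\in C^1(0,\eta)$ and $\varphi'>0$, such that

$$\varphi'(L(z)-L(\bar z))\operatorname{dist}(0,\partial L(z))\ge1\quad\text{if } z\in U,\ 0<L(z)-L(\bar z)<\eta .$$

**Lemma 2.1** ([3, Lemma 6]) *If a KL function is constant on a compact set $\Omega$ of critical points, then one choice of $\eta$, $\varphi$ and a neighborhood $U$ of $\Omega$ serves all $\bar z\in\Omega$.*

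Proper lower semicontinuous semialgebraic functions are KL functions [2]. For such an $L$ we also use the *projection formula* [18]: $\operatorname{dom}L$ is a finite disjoint union of semialgebraic $C^1$ manifolds $S$ on which $L$ is $C^1$, and

$$\partial L(z)\subset\nabla_SL(z)+(T_zS)^\perp\qquad(z\in S).$$

In particular, the semialgebraic set $\operatorname{gph}\partial L$ has dimension at most $n$. For semialgebraic choice, dimension and Puiseux expansions, see [19].

Part (i) of the next lemma is the usual Łojasiewicz inequality. Part (ii) allows an arbitrarily large multiplier and needs no constraint qualification. Its right-hand side resembles the approximate optimality conditions of [16].

**Lemma 2.2** *Let $L$ be proper, lower semicontinuous and semialgebraic. Let $B$ be a ball, $q$ a polynomial and $q^*\in\mathbb R$. There are $\theta\in[1/2,1)$ and $C,\eta>0$ such that, for all $z\in B$, $p\in\partial L(z)$ and $t\ge0$:*

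- (i) $|L(z)|^\theta\le C\|p\|$ *if* $|L(z)|<\eta$;
- (ii) $|q(z)-q^*|^\theta\le C\big(\|\nabla q(z)+tp\|+|tL(z)|^{1/2}\big)$ *if* $|q(z)-q^*|<\eta$.

*Proof* Let $\mu(r)$ be the infimum, truncated at $1$, of the bracket in (ii) over all triples with $|q(z)-q^*|=r$. This function is semialgebraic. By its Puiseux expansion, it suffices to show that $\mu(r)/r\to\infty$ as $r\downarrow0$.

Otherwise there is a semialgebraic curve $(z(r),p(r),t(r))$ of such triples on which the bracket is $O(r)$. For small $r$ it is $C^1$, and $z(r)$ stays in one manifold $S$. Hence $(L\circ z)'=\langle p,z'\rangle$. Puiseux expansions give $r\|z'\|\to0$ and $|(L\circ z)'|\le C|L\circ z|/r$. Therefore

$$1=|\langle\nabla q(z),z'\rangle|\le\|\nabla q(z)+tp\|\,\|z'\|+C|tL(z)|/r\to0,$$

a contradiction. For (i), take the infimum of $\|p\|$ over $|L(z)|=r$ and use $1\le\|p\|\|z'\|$. □

## 3 The convergence of the algorithm

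Throughout this section, (H1)–(H3) hold and $z_k=(x_k,y_k)$ is a bounded sequence satisfying (3)–(4). Put

$$L_k=L(z_k),\qquad v_k=z_k-z_{k-1},\qquad u_k=\sum_{i=1}^ka_{k-i}v_i .$$

The positive constants $C,c$ may change from line to line. They never depend on running indices.

### 3.1 Sufficient decrease properties

**Lemma 3.1** *For $k\ge2$ there is $p_k\in\partial L(z_k)$ such that*

$$L_k+\langle u_k,v_k\rangle-\tfrac12\|v_k\|^2\le L_{k-1},\qquad \|p_k+u_k\|\le C\|v_k\|. \tag{6}$$

*If $v_k\to0$, $u_k\to0$ and $L_k\to L^*\in\mathbb R$, then every cluster point is critical and has value $L^*$.*

*Proof* Compare $x_k$ with $x_{k-1}$ in (3), compare $y_k$ with $y_{k-1}$ in (4), and add. This gives the first inequality. Fermat's rule and (H2) give the second, with

$$p_k=-u_k+\big(\nabla_xR(x_k,y_k)-\nabla_xR(x_k,y_{k-1}),\,0\big).$$

Suppose that $z_k\to(\bar x,\bar y)$ along a subsequence. Comparison with $\bar x$ in (3) gives $\limsup f(x_k)\le f(\bar x)$ along it, and likewise for $g$. Lower semicontinuity yields $L(\bar x,\bar y)=L^*$. Since $p_k\to0$, the point is critical. □

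Whenever $L_k$ converges, we subtract a constant from $L$ so that **$L^*=0$**.

**Lemma 3.2** *Assume (H4) and $P_0=\min P>0$. Then $\sum\|v_k\|^2<\infty$, $u_k\to0$, and $L_k$ converges. With $u_i^k=\sum_{s=1}^ka_{i-s}v_s$, there is $C_0>0$ such that*

$$\sum_{i>k}\|v_i\|^2\le C_0\Big(L_k+\sum_{i>k}\|u_i^k\|^2\Big)\qquad(k\ge1). \tag{7}$$

*Proof* Summing (6) over $k<i\le N$ gives

$$\tfrac12\sum_{k<i,s\le N}a_{|i-s|}\langle v_i,v_s\rangle+\sum_{k<i\le N}\langle u_i^k,v_i\rangle\le L_k-L_N .$$

By Parseval's identity, as in [11, Lemma 3.1], the first term is at least $\frac{P_0}2\sum_{k<i\le N}\|v_i\|^2$. Hence

$$\frac{P_0}4\sum_{k<i\le N}\|v_i\|^2\le L_k-L_N+\frac1{P_0}\sum_{i>k}\|u_i^k\|^2 .$$

Taking $k=1$ shows that $(v_k)\in\ell^2$, and so $(u_k)\in\ell^2$. By (6) the increases of $L_k$ are summable, so $L_k$ converges. Now let $N\to\infty$. □

From here through Theorem 3.1 we assume (H5). The ratios $a_k/a_{k-1}$ are nondecreasing. They are smaller than $1$ by the last condition in (H5), and they tend to $1$ by nonsummability. Define

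$$w_k=a_{k-1}-a_k,\qquad h_k=\frac{w_k}{a_{k-1}},\qquad b_k=\frac{A_k}k,\qquad \kappa=\sup_{k\ge1}\frac{a_k}{b_k}<1 .$$

Then $h_k\downarrow0$ and $h_k\le-\log(1-h_k)\le h_k/a_1$. It follows that

$$w_{k+1}\le(1-h_k)w_k,\qquad e^{(k-i)h_k}\le\frac{a_i}{a_k}\le e^{(k-i)h_{i+1}/a_1}\quad(0\le i\le k). \tag{8}$$

Since $b_{k+1}\le b_k(k+\kappa)/(k+1)$, the sequence $b_k$ decreases, and

$$(k/l)\,b_k\le b_l\le C(k/l)^{1-\kappa}b_k\qquad(l\ge k). \tag{9}$$

Let $q(z)=\frac12\|z-z_0\|^2$ and $q_k=q(z_k)$. Set

$$M_k=\tfrac12\sum_{i=1}^kw_{k+1-i}\|z_k-z_i\|^2,\qquad D_k=\tfrac12\sum_{i=1}^{k-1}h_{k-i}w_{k-i}\|z_k-z_i\|^2 .$$

The *key function* and its normalization are

$$H_k=L_k+a_kq_k+M_k,\qquad \Phi_k=H_k/a_k .$$

For $1\le i<k$ put $\gamma_{k,i}=w_{k-i}(h_{k-i}-h_k)/a_k$. These numbers are nonnegative and nondecreasing in $i$. By (8),

$$\gamma_{k,i}\le\frac{w_{k-i}}{a_{k-1}}-\frac{w_{k+1-i}}{a_k}. \tag{10}$$

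**Lemma 3.3** *We have $v_k\to0$ and $u_k\to0$, and $L_k$ converges. With $L^*=0$, we have $H_k\downarrow0$ and, for $k\ge2$,*

$$H_k+w_kq_k+D_k\le H_{k-1}, \tag{11}$$

$$\Phi_k+\tfrac12\sum_{i=1}^{k-1}\gamma_{k,i}\|z_k-z_i\|^2\le\Phi_{k-1}+\frac{h_kL_k}{a_k}. \tag{12}$$

*Proof* Summation by parts gives

$$u_k=a_{k-1}(z_k-z_0)+\sum_{i=1}^{k-1}w_{k-i}(z_k-z_i), \tag{13}$$

and the coefficients add up to $1$. Also,

$$\langle z_k-z_i,v_k\rangle-\tfrac12\|v_k\|^2=\tfrac12\|z_k-z_i\|^2-\tfrac12\|z_{k-1}-z_i\|^2 .$$

Thus (6) reads

$$L_k+a_{k-1}q_k+\tfrac12\sum_{i=1}^{k-1}w_{k-i}\|z_k-z_i\|^2\le H_{k-1}.$$

This gives (11) by (8). After division by $a_{k-1}$, it gives (12) by (10).

By (11) and (H3), $H_k$ converges and $\sum D_k<\infty$. Since $D_k\ge\frac12h_1w_1\|v_k\|^2$, we get $v_k\to0$. Boundedness and $\sum w_j=1$ then give $M_k\to0$ and $u_k\to0$. Hence $H_k-L_k\to0$. □

### 3.2 Norm estimates

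Define

$$G_k=\Big\|z_k-z_0+\frac{p_k}{a_{k-1}}\Big\|,\qquad V_k=\frac1k\sum_{i=1}^k\|z_k-z_i\|^2 .$$

**Lemma 3.4** *For $k\ge2$ and every $\beta>0$,*

$$a_{k-1}G_k\le C\sqrt{A_kD_k},\qquad M_k\le \frac{D_k}\beta+\beta k\,e^{\beta k/a_1}a_kV_k . \tag{14}$$

*Proof* The first bound follows from (6), (13) and the Cauchy–Schwarz inequality, because $\sum_{l<k}w_l/h_l\le A_k$.

For the second, use $w_{l+1}\le w_l$ and split the lags $l=k-i$. If $h_l\ge\beta$, then $w_l\le h_lw_l/\beta$. Otherwise $w_l=h_la_{l-1}\le\beta e^{\beta k/a_1}a_k$ by (8). □

From now on **$T$ stands for $2^j$**, and $I_j=\{T+1,\dots,2T\}$. Put

$$d_j=\Big(\frac1{b_T}\sum_{k\in I_j}D_k\Big)^{1/2}.$$

By (11), $d_j^2\le H_T/b_T$. The next lemma reduces convergence to $\sum d_j<\infty$.

**Lemma 3.5** *The following hold with constants depending only on the kernel.*

- (i) $\operatorname{diam}\{z_k:T\le k\le2T\}\le Cd_j$.
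- (ii) $\sqrt{V_k}\le C\sum_{m\le j}2^{(m-j)/2}d_m$ *for* $k\in I_j$.
- (iii) *There are an integer $\nu\ge1$ and numbers $\chi_r\ge0$ with $\sum_{r\ge0}\chi_r\le\frac12$ having the following property. If $D_k'$ is the part of $D_k$ with $i<2^{j-\nu}$, then*

$$\Big(\frac1{b_T}\sum_{k\in I_j}D_k'\Big)^{1/2}\le\sum_{m\le j}\chi_{j-m}d_m .$$

*Proof* (i) This is a discrete Morrey inequality. Let $\omega_l=(\sum_{k=T+l}^{2T}\|z_k-z_{k-l}\|^2)^{1/2}$, so that $\omega_{l+l'}\le\omega_l+\omega_{l'}$. Let $s\le T$ be a power of two, let $1\le r\le s$, and let $r'$ be the power of two in $(r/2,r]$. Then $\omega_s/s\le\omega_{r'}/r'$. Summing $\omega_{r'}^2\le2\omega_l^2+2\omega_{r'-l}^2$ over $1\le l\le r'$ gives $r'\omega_{r'}^2\le4\sum_{l\le r}\omega_l^2$. Therefore

$$\frac{\omega_s^2}{s^2}\sum_{l\le r}l^2\le32\sum_{l\le r}\omega_l^2 .$$

Since $h_lw_l$ is nonincreasing, Abel summation yields

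$$\frac{\omega_s^2}{s^2}\sum_{l\le s}l^2h_lw_l\le32\sum_{l\le s}h_lw_l\omega_l^2\le64\,b_Td_j^2 .$$

By Cauchy–Schwarz,

$$\sum_{l\le s}l^2h_lw_l\ge\frac{(\sum_{l\le s}lw_l)^2}{\sum_{l\le s}w_l/h_l}=\frac{(A_s-sa_s)^2}{A_s}\ge(1-\kappa)^2sb_s .$$

With (9), we obtain $\omega_s/\sqrt s\le C(s/T)^{(1-\kappa)/2}d_j$.

Now bisect $I_j$ repeatedly. The means of $z_k$ over two adjacent intervals of length $s$ differ by at most $\omega_s/\sqrt s$. Summing over $s$ shows that each $z_k$ with $k\in I_j$ lies within $Cd_j$ of the mean over $I_j$. Finally, $\|v_{T+1}\|\le\omega_1\le Cd_j$.

(ii) By (i), $\|z_k-z_i\|\le C\sum_{m\le j,\ i\le2^{m+1}}d_m$ for $1\le i\le k$. Minkowski's inequality gives, for $r\le k$,

$$\Big(\frac1T\sum_{1\le i\le r}\|z_k-z_i\|^2\Big)^{1/2}\le C\sum_{m\le j}\Big(\frac{\min\{r,2^m\}}T\Big)^{1/2}d_m . \tag{15}$$

Take $r=k$.

(iii) By (8) and monotonicity,

$$\tfrac13l^3h_lw_l\le\sum_{r\le l}r^2(w_r-w_{r+1})\le2A_l .$$

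The lags in $D_k'$ lie in $[T/2,2T]$, so their weights are at most $Cb_T/T^2$, whatever $\nu$ is. By (15), the estimate holds with $\chi_r=C\min\{2^{-\nu/2},2^{-r/2}\}$. Choose $\nu$ large. □

We keep this $\nu$ fixed.

### 3.3 Analytic properties of the key function

In this subsection we assume that, for some $\delta\in(0,1]$ and all large $k$,

$$|L_k|\le C\|p_k\|^{1+\delta}. \tag{16}$$

For semialgebraic $L$ this follows from Lemma 2.2(i). Put

$$\varepsilon=\frac{\delta(1-\kappa)}{28},\qquad \sigma_j=\frac{a_T}{b_T},\qquad \ell_j=\frac1T\sum_{k\in I_j}|L_k| .$$

Log-convexity gives $a_T^3\le a_{T/2}^2a_{2T}\le4b_T^2a_{2T}$. Hence, for $j\ge1$,

$$\tfrac14\sigma_j^3\le\sigma_{j+1}\le2\sigma_j,\qquad \tfrac12\sigma_{j+1}\le\sum_{k\in I_j}\frac{a_k}{A_k}\le\sigma_j . \tag{17}$$

Since $a_k/A_k\ge\log(A_{k+1}/A_k)$, we have $\sum\sigma_j=\infty$.

Call $j$ *high* if $\sigma_j>2^{-\varepsilon j}$. There are infinitely many high indices. Far from them, the error in (12) can be large. We first show that the iterates hardly move there.

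**Lemma 3.6** *We have $H_T\le Cb_T$ and $\ell_j\le Cb_T2^{-28\varepsilon j}$. If $j$ is not high, then $d_{j+1}\le C2^{-cj}$.*

*Proof* For $\bar q\ge0$ put

$$W_k=H_k-a_k\bar q,\qquad O_j=\max_{k\in I_j}\big(|q_k-\bar q|+V_k\big).$$

Let $1\le N\le T$ and $k\in I_j$. From (11), and from (14) with $\beta=N/T$, we get

$$W_k+D_k\le W_{k-1}+w_kO_j,\qquad W_k\le\frac TND_k+|L_k|+Ce^{CN}a_TO_j .$$

Eliminate $D_k$, iterate over $I_j$, and use $(1+N/T)^T\ge2^N$. Writing $W^+=\max\{W,0\}$, we obtain

$$W_{2T}^+\le2^{-N}W_T^++N\ell_j+Ce^{CN}a_TO_j, \tag{18}$$

with $C$ independent of $N$ and $\bar q$.

By (14), $\|p_k\|^2\le C(a_{k-1}^2+A_kD_k)$. So (16) and Jensen's inequality give

$$\ell_j\le Cb_T^{1+\delta}(1+d_j^2)\le Cb_T^\delta(b_T+H_T).$$

Take $\bar q=0$, so that $W=H$ and $O_j\le C$. With $N=3$, (18) yields $H_{2T}\le\frac14H_T+Cb_T$ for large $j$. Since $b_{2T}\ge b_T/2$, it follows that $H_T\le Cb_T$. The bound on $\ell_j$ now follows from (9).

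If $j$ is large and not high, take $\bar q=0$ and $N=\varepsilon'j$ with $\varepsilon'>0$ small. Each term on the right of (18) is then at most $Cb_T2^{-cj}$. Since $d_{j+1}^2\le H_{2T}/b_{2T}$, the last assertion follows. □

Discard the high indices below a large threshold. Split the remaining ones into groups by cutting between consecutive high indices $j<j'$ whenever $j'-j>\varepsilon j'$. To a group with first index $j_1$ and last index $j_2\le\infty$, attach the *episode* $[s,t]$. Here $s=2^{j_1-\nu}$, and $t$ minimizes $|L_k|$ over $I_{j_2+2}$. If $j_2=\infty$, we set $t=\infty$.

The episodes are disjoint if the threshold is large. Integers in an episode are called *active*. For $i$ in the episode $[s,t]$, define

$$E_i=\tfrac12\sum_{k>i}\gamma_{k,i}\|z_{\min\{k,t\}}-z_i\|^2 .$$

Put $E_i=0$ for inactive $i$, and $e_k=\sum_{i\ge k}E_i$.

**Lemma 3.7** *Along the active integers, $\Phi_k$ has a finite limit $\Phi^*$, and*

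$$e_k\le\Phi_k-\Phi^*+Ck^{-c}. \tag{19}$$

*Proof* *Within an episode.* Let $j_1-\nu\le j\le j_2+2$. Use the first part of (17) backward from the next high index, or forward at most three times from $j_2$. This gives $\sigma_{j+1}\ge c2^{-27\varepsilon j}$. Hence $a_k\ge cb_T2^{-27\varepsilon j}$ on $I_j$. By (8) and $b_T\ge1/T$, also $kh_k\le\log(1/a_k)\le Cj$ there. Lemma 3.6 now gives

$$\frac1T\sum_{k\in I_j}\frac{|L_k|}{a_k}\le C2^{-\varepsilon j},\qquad \sum_{k\in I_j}\frac{h_k|L_k|}{a_k}\le Cj2^{-\varepsilon j}. \tag{20}$$

Thus the errors in (12) from time $k$ to the end of the episode add up to at most $Ck^{-c}$. If $t<\infty$, we also have $|L_t|/a_t\le Ct^{-c}$.

*Between episodes.* Let the next episode start at $s'=2^J$, so that its first high index is $J+\nu$. No index strictly between $j_2$ and $J+\nu$ is high. By Lemmas 3.5(i) and 3.6,

$$\|z_k-z_{k'}\|\le Ck^{-c}\qquad(2^{j_2+2}\le k\le k'\le s'). \tag{21}$$

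Let $r=\lfloor\varepsilon J/4\rfloor$. The cutting rule ensures that $j_2+2\le J-2r$. Take $\bar q=q_{s'}$ and $J-r\le j<J$. In $V_k$, the indices $i<2^{J-2r}$ contribute at most $C2^{-r}$, and (21) controls the others. Hence $O_j\le C2^{-cJ}$.

These $j$ are not high. Therefore (18) with $N=10$ shows that $\rho_j=2^{\varepsilon j}W_T^+/b_T$ satisfies

$$\rho_{j+1}\le2^{-8}\rho_j+C2^{-cJ}.$$

Since $\rho_{J-r}\le C2^{\varepsilon J}$, we get $\rho_J\le C2^{-cJ}$. Moreover, $\sigma_J\ge2^{-\nu}\sigma_{J+\nu}\ge c2^{-\varepsilon J}$. Hence

$$\Phi_{s'}-q_{s'}=W_{s'}/a_{s'}\le C2^{-cJ}.$$

Together with (21) and the bound on $|L_t|/a_t$, this gives

$$\Phi_{s'}\le\Phi_t-M_t/a_t+Ct^{-c}. \tag{22}$$

*Summation.* Episodes start at distinct powers of two, so their errors can be summed geometrically. By (12), (20) and (22), $\Phi_{k'}\le\Phi_k+Ck^{-c}$ for active $k\le k'$. Since $\Phi_k\ge0$, the limit $\Phi^*$ exists.

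Let $k\in[s,t]$ with $t<\infty$. By (10), $\sum_{l>t}\gamma_{l,i}\le w_{t+1-i}/a_t$. Hence (12) and (22) yield

$$\sum_{i=k}^tE_i\le\Phi_k-\Phi_t+\frac{M_t}{a_t}+Ck^{-c}\le\Phi_k-\Phi_{s'}+Ck^{-c}.$$

For an infinite episode, (12) gives the same bound with $\Phi^*$ in place of $\Phi_{s'}$. Adding over the episodes proves (19). □

The weights $\gamma_{k,i}$ vanish where $h$ is constant, so (12) does not control $D_k$ term by term. We recover the missing terms by comparing two iterates through a common later iterate. Define

$$\tau_j=\sum_{m\le j}2^{m-j}\sigma_m,\qquad F_j=\sum_{i=2^{j-\nu}}^{2T}E_i\quad(j\ge\nu).$$

**Lemma 3.8** *We have $\liminf G_k=0$ and, for every $J$,*

$$\sum_{j\le J}d_j\le C+C\sum_{\nu\le j\le J}\sqrt{\tau_jF_j}. \tag{23}$$

*Proof* We claim that, for all large $j$,

$$d_j\le C\sqrt{\tau_jF_j}+\sum_{m\le j}\chi_{j-m}d_m+C2^{-cj}. \tag{24}$$

If $j-1$ is not high, this follows from Lemma 3.6. Otherwise put $i_0=2^{j-\nu}$. Then $[i_0,2T]$ lies in one episode $[s,t]$. By Lemma 3.5(iii), it remains to bound by $Cb_T\tau_jF_j$ the part of $\sum_{k\in I_j}D_k$ with $i\ge i_0$.

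If $h_{k-i}\ge2h_k$, then $h_{k-i}w_{k-i}\le2a_T\gamma_{k,i}$. These terms contribute at most $2a_TF_j\le2b_T\tau_jF_j$.

Suppose now that $h_{k-i}<2h_k$. For $l>k$ we have $\gamma_{l,i_0}\le\gamma_{l,i}\le\gamma_{l,k}$. The triangle inequality through $z_{\min\{l,t\}}$ therefore gives

$$K\|z_k-z_i\|^2\le4(E_k+E_i),\qquad K=\sum_{l>k}\gamma_{l,i_0}. \tag{25}$$

The numbers $\Lambda_l=a_{l-i_0}/a_l$ decrease to $1$, and $\gamma_{l,i_0}=h_{l-i_0}(\Lambda_{l-1}-\Lambda_l)$. By (8),

$$h_{l-i_0}\ge\frac{a_1}{i_0}\log\Lambda_{l-1},\qquad \log\Lambda_k\ge i_0h_k .$$

With $Y=\max\{1,Th_k\}$, it follows that

$$K\ge\frac{a_1}{i_0}\int_1^{\Lambda_k}\log\lambda\,d\lambda\ge\frac{a_1}{i_0}\int_0^{i_0h_k}ye^y\,dy\ge cTh_k^2Y^2 .$$

Choose $m\in\{0,\dots,j\}$ with $2^m\le T/Y<2^{m+1}$. Then $a_{k-i-1}\le e^{2/a_1}a_{2^m}$. This is clear if $k-i-1\ge2^m$, and otherwise it follows from (8), because $2^mh_{k-i}\le2$. Consequently,

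$$h_{k-i}w_{k-i}=h_{k-i}^2a_{k-i-1}\le Ch_k^2\,2^{j-m}\sigma_mb_T .$$

Since $Y>2^{j-m-1}$, we obtain $h_{k-i}w_{k-i}/K\le Cb_T\tau_j/T$. Summing (25) over $k$ and $i$ bounds these terms by $Cb_T\tau_jF_j$. This proves (24), and (23) follows because $\sum\chi_r\le\frac12$.

By Lemma 3.7, $\sum F_j<\infty$. So (23) and Cauchy–Schwarz give

$$\sum_{j\le J}d_j\le C+C\Big(\sum_{j\le J}\sigma_j\Big)^{1/2}.$$

On the other hand, (14) gives

$$\sum_{k\in I_j}\frac{a_k}{A_k}G_k\le C\sum_{k\in I_j}\sqrt{D_k/A_k}\le Cd_j . \tag{26}$$

If $\liminf G_k>0$, then $d_j\ge c\sigma_{j+1}$ for large $j$ by (17). This is impossible, since $\sum\sigma_j=\infty$. □

### 3.4 Convergence theorems

**Theorem 3.1** (Long memory) *Assume (H1)–(H3) and (H5), and let $L$ be semialgebraic. Let $(z_k)$ be a bounded sequence generated by (3)–(4).*

- (i) *The sequence converges to a critical point $z^*$ of $L$, and*
$$\sum_j\operatorname{diam}\{z_k:2^j\le k\le2^{j+1}\}<\infty .$$
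- (ii) *There are $p_k\in\partial L(z_k)$ such that $p_k/a_{k-1}\to z_0-z^*$ along a subsequence. If $L$ is convex, then $z^*$ is the minimizer nearest to $z_0$.*
- (iii) *For $z_0$ outside a semialgebraic null set depending only on $L$, the limit lies in a finite set depending only on $L$ and $z_0$, and not on the kernel.*

*Proof* (i) Apply Lemma 2.2(ii) with $q^*=\Phi^*$ and multiplier $1/a_{k-1}$. For large active $k$ we obtain

$$\big((q_k-\Phi^*)^+\big)^\theta\le C\big(G_k+\sqrt{|L_k|/a_k}\big).$$

The lemma covers the case $q_k-\Phi^*<\eta$. In the other case, $\Phi_k\le\Phi^*+\eta/2$ forces $L_k/a_k\le-\eta/2$, and the inequality holds because $q_k$ is bounded.

Now use (19) and $\Phi_k=q_k+L_k/a_k+M_k/a_k$. Since $e_k\to0$ and $\min\{1,X\}^\theta\le\sqrt X$ for $X\ge0$, we get

$$e_k^\theta\le C\big(G_k+\sqrt{|L_k|/a_k}+\sqrt{M_k/a_k}+k^{-c}\big). \tag{27}$$

By (14) with $\beta=1/k$, and since $ka_k\le A_k$,

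$$\frac{a_k}{A_k}\sqrt{M_k/a_k}\le\sqrt{D_k/A_k}+\frac Ck\sqrt{V_k}.$$

Write $\bar e_j=e_{2^j}$. If $j+1$ is large and high, then $I_j$ lies in an episode. Multiply (27) by $a_k/A_k$ and sum over $I_j$. Using (17), (20), (26) and Lemma 3.5(ii), we find

$$\sigma_{j+1}\bar e_{j+1}^{\,\theta}\le C\sum_{m\le j}2^{(m-j)/2}d_m+C2^{-cj}.$$

This inequality is trivial when $j+1$ is not high.

Put $\Sigma_J=\sum_{j\le J}d_j$. The sequence $\bar e_j$ is nonincreasing, and $\tau_j\le C\tau_{j-\nu}$ by (17). Hence

$$\sum_{\nu\le j\le J}\tau_j\bar e_{j-\nu}^{\,\theta}\le C\sum_{j\le J}\sigma_j\bar e_j^{\,\theta}\le C(1+\Sigma_J).$$

Also $F_j\le\bar e_{j-\nu}-\bar e_{j+2}$. Omitting the terms with $F_j=0$ and using concavity, we get

$$\sum_{j\ge\nu}\frac{F_j}{\bar e_{j-\nu}^{\,\theta}}\le\frac1{1-\theta}\sum_{j\ge\nu}\big(\bar e_{j-\nu}^{\,1-\theta}-\bar e_{j+2}^{\,1-\theta}\big)<\infty .$$

Cauchy–Schwarz in (23) now gives $\Sigma_J\le C+C(1+\Sigma_J)^{1/2}$. Thus $\sum d_j<\infty$. Lemma 3.5(i) gives the summability of the diameters and hence convergence. The limit is critical by Lemmas 3.1 and 3.3.

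(ii) The first assertion follows from (i) and $\liminf G_k=0$. If $L$ is convex and $z$ is a minimizer, then $\langle p_k,z-z_k\rangle\le0$. Hence $\langle z_0-z^*,z-z^*\rangle\le0$, which characterizes the projection of $z_0$ onto the set of minimizers.

(iii) The semialgebraic set $\mathcal G=\{(z,\xi,s):s>0,\ s\xi\in\partial L(z)\}$ has dimension at most $n+1$. Therefore $\overline{\mathcal G}\setminus\mathcal G$ has dimension at most $n$, and so does

$$\mathcal N=\{(z,\xi):(z,\xi,0)\in\overline{\mathcal G}\}.$$

The map $(z,\xi)\mapsto z+\xi$ from $\mathcal N$ to $\mathbb R^n$ thus has finite fibers outside a semialgebraic set of dimension less than $n$. By (ii), the pair $(z^*,z_0-z^*)$ lies in the fiber over $z_0$. □

**Theorem 3.2** (Short memory) *Assume (H1)–(H4) and $\min P>0$, and let $L$ be a KL function. Then every bounded sequence generated by (3)–(4) satisfies $\sum\|z_k-z_{k-1}\|<\infty$ and converges to a critical point.*

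*Proof* Put $s_k=(2C_0)^{-1}\sum_{i>k}\|v_i\|^2$. We may assume that all $s_k$ are positive. Let $\hat u_k=\sum_{i\le k}\hat a_{k-i}\|v_i\|$, so that $\|p_k\|\le C\hat u_k$. Define

$$\psi(t)=t^2+\sum_{j\ge1}\min\{t,\hat a_j\}^2,\qquad \phi(s)=\int_0^s\frac{dr}{\psi^{-1}(r)}=\int_0^\infty\frac{\min\{s,\psi(t)\}}{t^2}\,dt .$$

The concave function $\phi$ is finite, because $\int_0^1\psi(t)t^{-2}dt\le1+2\sum\hat a_j$.

Fix $N$ and put $\Lambda=1+\sum_{i\le N}\|v_i\|$. For $k\le N$ and $i>k$ we have $\|u_i^k\|\le\min\{\hat u_k,\Lambda\hat a_{i-k}\}$. Thus (7) implies that

$$s_k\le L_k\qquad\text{or}\qquad s_k\le\Lambda^2\psi(\hat u_k/\Lambda).$$

Apply Lemma 2.1 to the cluster set, which is allowed by Lemmas 3.1 and 3.2. For $k\ge K$, with $K$ independent of $N$, the first alternative gives $C\varphi'(s_k)\hat u_k\ge1$. The second gives $\Lambda^{-1}\phi'(s_k/\Lambda^2)\hat u_k\ge1$.

In either case, the concave function $\Theta(s)=C\varphi(s)+\Lambda\phi(s/\Lambda^2)$ satisfies $\Theta'(s_k)\hat u_k\ge1$. Hence

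$$\|v_{k+1}\|^2\le2C_0\hat u_k\big(\Theta(s_k)-\Theta(s_{k+1})\big).$$

Since $\sum_{k\le N}\hat u_k\le C\Lambda$ and $\Lambda\ge1$, Cauchy–Schwarz gives

$$\sum_{k=K}^{N-1}\|v_{k+1}\|\le C\Lambda\big(\varphi(s_K)+\phi(s_K)\big)^{1/2}.$$

For a large $K$ independent of $N$, the right-hand side is at most $\Lambda/2$. Then $\Lambda\le2+2\sum_{i\le K}\|v_i\|$ for every $N$. The sequence has finite length, and its limit is critical by Lemma 3.1. □

**Remark 3.1** A positive summable log-convex kernel is decreasing and convex. It satisfies (H4), and the classical representation by Fejér kernels gives

$$P(\xi)=\sum_{j\ge1}(a_{j-1}-2a_j+a_{j+1})\Big|\sum_{l=0}^{j-1}e^{\mathrm il\xi}\Big|^2\ge(1-a_1)^2>0 .$$

So bounded sequences converge on semialgebraic problems for every positive log-convex kernel with $\limsup ka_k/A_k<1$, whether or not it is summable.

### 3.5 Failure of convergence

**Theorem 3.3**

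- (i) *For every kernel satisfying (H5), there is a KL function $L$ satisfying (H1)–(H3) for which (3)–(4) generates a bounded nonconvergent sequence.*
- (ii) *For every kernel satisfying (H4) with $\min P<0$, there are a finite set $Z\subset\mathbb R^2$ and a polynomial $R$ for which (3)–(4), with $f$ and $g$ the indicator function of $Z$, generates an eventually periodic nonconvergent sequence.*

*Proof* (i) For a small $\varepsilon_0>0$ and $s\ge2$, let

$$\Gamma(s)=\big(\rho(s)\cos s,\ \rho(s)\sin s,\ 1/s\big),\qquad \rho(s)=\sqrt{1-(1-\varepsilon_0)/s^2}.$$

Then $\|\Gamma(s)\|^2=1+\varepsilon_0/s^2$. Let $S$ be the closure of this curve. We use two elementary facts.

- Every point of $S$ within $1/(2s^2)$ of $\Gamma(s)$ is some $\Gamma(s')$ with $|s-s'|\le1$. This follows from the third coordinate.
- If $|s-s'|\le2$, then $|s-s'|\le2\|\Gamma(s)-\Gamma(s')\|$. This follows from the first two coordinates.

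Let $f$ and $g$ be the indicator functions of $S$ and $\{0\}\subset\mathbb R^3$, and let $R(x,y)=-\langle x,y\rangle$. Then $L$ vanishes on its domain, so it is a KL function and (16) holds. Start at $x_0=0$, $y_0=\Gamma(2)$. Then $x_1=\Gamma(2)$, and $y_k=0$ for $k\ge1$.

Let $\bar q=\inf_{k\ge1}q_k\ge q_1-\varepsilon_0$. By (12), $\Phi_k\le\Phi_1=q_1$. Hence $W_k=H_k-a_k\bar q$ lies in $[0,\varepsilon_0a_k]$. By (11), $W_k+D_k\le W_{k-1}$, and so $\sum_{l>k}D_l\le\varepsilon_0a_k$. Therefore

$$d_j\le\sqrt{\varepsilon_0},\qquad \|v_{k+1}\|\le C\sqrt{\varepsilon_0}\,k^{-(1-\kappa)/2}\quad(k\ge1),$$

with $C$ depending only on the kernel.

Choose $\varepsilon_0$ so small that the diameters in Lemma 3.5(i) are at most $1/2$, and that $\|v_k\|\le1/(2(j+3)^2)$ for all $k\in I_j$. By induction, the two facts give $x_k=\Gamma(s_k)$, with $|s_k-s_T|\le1$ and $s_k\le j+3$ for $k\in I_j$. They also give $s_{k+1}-s_k\to0$.

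If $x_k$ converged, then $e^{\mathrm is_k}$ would converge, and so $s_k\to s^*<\infty$. The $x$-component of $p_k$ is normal to $S$ at $x_k$, so its inner product with $\Gamma'(s_k)$ is nonpositive. Since $\liminf G_k=0$ by Lemma 3.8, this would give $\langle-\Gamma(s^*),\Gamma'(s^*)\rangle\le0$. But this number equals $\varepsilon_0/(s^*)^3>0$.

(ii) Identify $\mathbb R^2$ with $\mathbb C$, and choose $\xi\in2\pi\mathbb Q\setminus\pi\mathbb Z$ with $P(\xi)<0$. Put $\zeta_k=e^{\mathrm ik\xi}$ and

$$Q_k(x)=\tfrac12|x-\zeta_{k-1}|^2+\sum_{j=1}^{k-1}a_j\langle x-\zeta_{k-1},\zeta_{k-j}-\zeta_{k-j-1}\rangle .$$

Then

$$Q_k(e^{\mathrm ik\xi})-Q_k(e^{\mathrm i(k-1)\xi})\to\tfrac12|e^{\mathrm i\xi}-1|^2P(\xi)<0 .$$

Fix $K\ge1$ such that this difference stays below a negative constant for $k\ge K$. Move $\zeta_0,\dots,\zeta_{K-1}$ slightly, to distinct points off the unit circle, and redefine $Q_k$ accordingly. The change is uniformly small in $k$, so the difference remains negative for all $k\ge K$.

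The set $Z=\{\zeta_k:k\ge0\}$ is finite. Choose $B$ with $|Q_k|<B/2$ on $Z$ for all $k$. By interpolation, there is a polynomial $R$ with

$$R(\zeta_k,\zeta_l)=B\max\{2K-k-l,0\}\qquad(l\in\{k-1,k\},\ l\ge0),$$

and with $R=(2K+1)B$ at the other points of $Z\times Z$.

Start at $x_0=y_0=\zeta_0$, and suppose that all earlier updates have followed $(\zeta_i)$. In either subproblem of step $k$, each competitor of $\zeta_k$ has a value of $R$ larger by at least $B$, with one possible exception. For $k\ge K$, the point $e^{\mathrm i(k-1)\xi}$ may have the same value of $R$, but it has a larger value of $Q_k$. Thus $x_k=y_k=\zeta_k$ for all $k$. □

**Corollary 3.1** *For the kernel (5) of order $\alpha>0$, all bounded sequences converge on all semialgebraic problems satisfying (H1)–(H3) if and only if $\alpha\le1$.*

*Proof* For $\alpha<1$, use Theorem 3.1. For $\alpha=1$ we have $P\equiv1$, and Theorem 3.2 applies. For $\alpha>1$ we have $a_j=O(j^{-\alpha})$ and $\sum_{j\ge0}a_j\zeta^j=(1-\zeta)^{\alpha-1}$. Hence (H4) holds with $P(0)=-1$, and Theorem 3.3(ii) applies. □

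## 4 Conclusion

For short memories, convergence of bounded sequences on all KL problems is decided by the sign of $\min P$, except in the borderline case $\min P=0$. For one-step inertia this gives $|a_1|<1/2$. Thus the constant $1/2$ of Zhang and He cannot be increased without further assumptions on the problem or the step sizes.

For the long memories in (H5), the KL property no longer suffices. Bounded sequences nevertheless converge on every semialgebraic problem satisfying (H1)–(H3), and their limits obey a stationarity condition for the distance to the starting point.

Our results concern constant step sizes and a common kernel in the two blocks. We do not prove finite length under (H5), and we do not treat log-convex kernels with $\limsup ka_k/A_k=1$.
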